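# Discontinuous and universal optimal feedback in $l_1$-norm minimisation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the state feedback maps that minimise the sum of the $l_1$-norms of the input and output of a causal scalar linear plant. Plants of order at most two have a continuous piecewise linear optimal feedback. In every higher order there are plants with no continuous optimal feedback. For each plant, relative error $\varepsilon$ is attainable with Lipschitz constant $O(1/\varepsilon)$, and no smaller exponent holds for all third-order plants. For each $m$ we also construct one plant, of order $O(m)$, whose optimal feedback reproduces every continuous function $[0,1]^m\to(0,1)$ on an affine slice of initial states depending on the function.

*Keywords:* $l_1$-norm minimisation; Optimal feedback; Duality; Convolution constraints; Inverse optimality

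## 1. Introduction

Consider a causal scalar plant with rational transfer function, to be regulated so that $\|y\|_1+\|x\|_1$ is as small as possible, where $x$ is the input and $y$ the output. Hill [7] asked for explicit maps whose iteration generates the optimal signals. He found such maps at dual-periodic initial states, and on cones around the attracting ones, and they are linear there. In [6] he conjectured that the optimal dynamics can be chaotic.

Our question is how regular the map can be on the whole state space. This is separate from the complexity of its orbits, since a map with two linear pieces can be chaotic. Over a finite horizon there is always a continuous piecewise linear optimal feedback [2]. For the infinite horizon we prove the following.

* The finite-horizon conclusion survives in orders one and two (Proposition 3). In every higher order there are plants for which all optimal feedbacks are discontinuous (Theorem 5).
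* Allowing a relative error $\varepsilon$ restores Lipschitz continuity, with a constant $O(1/\varepsilon)$ for each plant (Proposition 4). The exponent is sharp over the plants of any fixed order $l\ge3$ (Theorem 5).
* For every plant, the set of optimal first inputs is an interval that depends upper semicontinuously on the state. For each $m$ there is a single plant that realises every such dependence on $m$ parameters, with values in $(0,1)$, on a slice of its state space (Theorem 8).

The Bellman equation for norm costs is studied in [11]. The closest negative result known to us is [4], which shows that an infinite-horizon value function with polyhedral stage cost can have infinitely many pieces. Discontinuous optimal feedback is known for nonlinear plants [10].

Theorem 8 is an inverse optimality result. Smooth maps arise as optimal policies of discounted concave problems [3], and continuous maps as solutions of parametric convex programs [1]. Continuous piecewise affine maps arise from parametric linear programs [5] and from constrained predictive controllers [9]. In those constructions the cost or the constraints are designed for the target map. Here the plant and the cost are fixed, and the target affects only the initial state.

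## 2. Formulation

### 2.1. Terminology

Sequences are indexed from zero and identified with their transforms $y(z)=\sum_{k\ge0}y_kz^k$, so that products are convolutions. Polynomials of degree less than $l$ are identified with $\mathbb R^l$, which carries the norm $\|\cdot\|_1$. We write $\langle y,y^*\rangle=\sum_k y_ky_k^*$ and $r^+=\max(r,0)$, the latter componentwise for vectors. *Piecewise linear* means linear on each of finitely many polyhedral cones covering the space.

### 2.2. Problem description

A *plant* is a pair of coprime real polynomials $(d,n)$, neither vanishing on the unit circle, with $d_0\ne0$. Its *order* is $l=\max(\deg d,\deg n)\ge1$. For an initial state $b\in\mathbb R^l$, the problem of [7] is
$$
\mathcal P(b):\qquad J(b)=\min\{\|y\|_1+\|x\|_1:\ y,x\in l_1,\ dy+nx=b\}.
$$
Multiplying $d,n,b$ by a common non-zero factor does not change the problem. Plants with rational coefficients can therefore be given integer coefficients.

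### 2.3. Feedback maps

Applying the input $x_0=t$ in state $b$ produces the output and next state
$$
y_0=(b_0-n_0t)/d_0,\qquad b^{(1)}=(b-y_0d-tn)/z .
$$
After $k$ steps the state satisfies
$$
z^kb^{(k)}=b-\sum_{i<k}z^i(y_id+x_in).\tag{1}
$$
The least cost with first input $t$, and the set of optimal first inputs, are
$$
Q(b,t)=|t|+|y_0|+J(b^{(1)}),\qquad U(b)=\arg\min_tQ(b,t).
$$

A *feedback* is any function $u:\mathbb R^l\to\mathbb R$, applied as $x_k=u(b^{(k)})$. It is *$\varepsilon$-optimal* if its cost from every $b$ is at most $(1+\varepsilon)J(b)$, and *optimal* if this holds with $\varepsilon=0$.

**Proposition 1.** *The functions $J$ and $Q$ are norms, and $J(b)=\min_tQ(b,t)$. Each $U(b)$ is a non-empty compact interval in $[-J(b),J(b)]$, and $U$ has closed graph. An $\varepsilon$-optimal feedback satisfies $Q(b,u(b))\le(1+\varepsilon)J(b)$. A feedback is optimal if and only if $u(b)\in U(b)$ for all $b$.*

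**Proof.** Coprimeness makes $J$ finite. It is a seminorm, and
$$
\|b\|_1\le\kappa J(b),\qquad \kappa=\max(\|d\|_1,\|n\|_1).\tag{2}
$$
Hence $J$ and $Q$ are norms. Splitting off the first step shows that $J=\min_t Q$, and that a feedback costs at least $Q(b,u(b))$. The assertions about $U$ follow from convexity, continuity and $Q(b,t)\ge|t|$. If $u(b)\in U(b)$ for all $b$, the first $k$ steps cost $J(b)-J(b^{(k)})\le J(b)$, so $u$ is optimal. $\square$

## 3. Duality

We need the standard alignment condition (see [7, Proposition 1]) in a form where the first input is prescribed.

**Proposition 2.** *Suppose $d$ has no zeros in $|z|\le1$, and put $h=n/d$. Let $(y,x)$ be feasible for $\mathcal P(b)$, let $y^*\in l_\infty$, and put $x_k^*=\sum_{i\ge0}h_iy^*_{k+i}$. Assume that*
$$
|y_k^*|\le1,\quad |x_k^*|\le1,\quad y_k^*y_k=|y_k|,\quad x_k^*x_k=|x_k|\qquad(k\ge1).\tag{3}
$$

(i) *The pair $(y,x)$ has cost $Q(b,x_0)$. Any feasible $(y',x')$ with the same first input and cost has, for $k\ge1$, $y'_k=0$ whenever $|y_k^*|<1$ and $x'_k=0$ whenever $|x_k^*|<1$.*

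(ii) *If also $x_0,y_0\ge0$ and $y_0^*=1$, then for every real $t$*
$$Q(b,t)\ge Q(b,x_0)+(1-x_0^*)(t-x_0).$$

**Proof.** Every feasible pair satisfies $y'=b/d-hx'$, and therefore
$$\langle y',y^*\rangle+\langle x',x^*\rangle=\langle b/d,y^*\rangle .$$
When $x'_0=x_0$, the terms with $k=0$ are fixed. Each remaining term is at most $|y'_k|+|x'_k|$, with equality for $(y,x)$. This proves (i).

Under the assumptions of (ii), every feasible pair costs at least $\langle b/d,y^*\rangle+(1-x_0^*)x'_0$, again with equality for $(y,x)$. $\square$

## 4. Continuity and plant order

### 4.1. Regular feedback maps

The following two positive results are proved in the Appendices.

**Proposition 3.** *Every plant of order $l\le2$ has a continuous piecewise linear optimal feedback.*

**Proposition 4.** *For every plant there is a constant $C$ such that, for each $\varepsilon\in(0,1]$, some $\varepsilon$-optimal feedback has Lipschitz constant at most $C/\varepsilon$.*

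### 4.2. Plants with no continuous optimal feedback

Neither the order in Proposition 3 nor the exponent in Proposition 4 can be improved.

**Theorem 5.** *Let $l\ge3$ and $0<\alpha<1$. There is a plant of order $l$, with integer coefficients, such that:*

(i) *there is a state $b^0$ at which every optimal feedback is discontinuous;*

(ii) *for some $c>0$ and all sufficiently small $\varepsilon>0$, every $\varepsilon$-optimal feedback has Lipschitz constant at least $c\,\varepsilon^{-\alpha}$.*

**Proof.** We construct a segment of solutions of equal cost. A small perturbation of the state excites a slower mode, which changes signs far out in the tail. This breaks the tie in a direction determined by the sign of the perturbation. Steps 1–4 treat $l=3$.

*Step 1. The plant.* Choose an integer $N\ge3$, $N\ne5$, with
$$\alpha_N:=1-\frac{\log2}{\log N}\ge\alpha .$$
Put $\lambda=1/N$ and
$$
e=\frac{(1-\lambda^2)z^2}{1-\lambda^2z^2},\qquad f=\frac34-\frac5{16}e+\frac1{16}ze,
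$$
$$
d=(1+z/2)(1-\lambda^2z^2),\qquad n=(1-\lambda^2z^2)f .\tag{4}
$$
The sequence $e$ is non-negative and supported on the positive even integers. It satisfies $\sum_{i\ge2j}e_i=\lambda^{2j-2}$ for $j\ge1$.

Both $d$ and $n$ are cubic, and $|f|\ge3/8$ on the unit circle. They are coprime because
$$n(-2)=-1-\tfrac54\lambda^2\ne0,\qquad n(\pm N)=\tfrac1{16}(N^2-1)(\pm N-5)\ne0 .$$

*Step 2. Primal solutions.* Define
$$
Y=N^2-1+\frac78e,\qquad w=4+\frac{z^2}{1+z/2}+\frac{2\lambda^2z^3}{1-\lambda^2z^2}.
$$
Then $dw=4+2z+(1-4\lambda^2)z^2$. The polynomial $dY+n$ has degree at most three, and its cubic coefficient is $(1-\lambda^2)(-\frac12+\frac7{16}+\frac1{16})=0$. Thus
$$b^\xi=dY+n+\xi\,dw$$
is a state for every real $\xi$. Since $df=(1+z/2)n$, the pair
$$
x=t+\tfrac12(t-1)z,\qquad y=Y+(1-t)f+\xi w\tag{5}
$$
is feasible for $\mathcal P(b^\xi)$.

Let $t\in[\frac14,\frac34]$ and let $\xi\ne0$ be small. Then $x_0>0$, $x_1<0$, $y_0>0$, $y_1=0$, and
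$$
y_k=\lambda^k\big(A_{k\bmod2}+4\xi(-N/2)^k\big)\qquad(k\ge2).\tag{6}
$$
Here $A_0,A_1$ lie between two positive constants independent of $t$ and $\xi$. Hence there is an index $K$ such that $y_k<0$ exactly for $k\in\{K,K+2,\dots\}$. This index is odd if $\xi>0$ and even if $\xi<0$.

From $y_K<0$ we see that $K\to\infty$ as $\xi\to0$, uniformly in $t$. From $y_{K-2}\ge0$ we see that $|\xi|(N/2)^K$ is bounded. As $N/2=N^{\alpha_N}$, there is $c_1>0$ with
$$
\lambda^K\ge c_1|\xi|^{1/\alpha_N}.\tag{7}
$$

*Step 3. Dual solutions.* Put $y_k^*=-1$ for $k\in\{K,K+2,\dots\}$, and $y_k^*=1$ for all other $k\neq1$. The value $y_1^*$ is chosen below. Since $h=f/(1+z/2)$, the sequence $x^*$ of Proposition 2 satisfies
$$
x_k^*+\tfrac12x_{k+1}^*=F_k:=\sum_if_iy^*_{k+i}.\tag{8}
$$
From time $K-1$ onwards $y^*$ alternates, so there $x_k^*=h(-1)y_k^*=\frac34y_k^*$. For $2\le k\le K-2$, the tail sums of $e$ give
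$$
F_k=\begin{cases}\frac12+\frac58\lambda^{K-k-2},&K-k\text{ even},\\[2pt] \frac12-\frac18\lambda^{K-k-3},&K-k\text{ odd}.\end{cases}\tag{9}
$$
In particular $x^*_{K-2}=\frac98-\frac38=\frac34$. For $2\le k\le K-3$ we have $F_k\in[\frac38,\frac58]$, and backward induction in (8) gives $x_k^*\in[0,\frac34]$. Therefore $|x_k^*|\le\frac34$ for all $k\ge2$.

Choose $y_1^*$ so that $x_1^*=-1$. By (8), this means
$$
\tfrac34y_1^*=-1+\tfrac12x_2^*-\sum_{i\ge2}f_iy^*_{1+i}.
$$
As $K\to\infty$, we have $x_2^*\to h(1)=\frac13$ and the sum tends to $-\frac14$. Hence $y_1^*\to-\frac79$, and (3) holds for small $\xi$.

Because $f_1=0$, formula (9) also holds at $k=0$. Since $x_0^*=F_0+\frac12$,
$$
1-x_0^*=\begin{cases}\frac18\lambda^{K-3},&\xi>0,\\[2pt]-\frac58\lambda^{K-2},&\xi<0.\end{cases}\tag{10}
$$

*Step 4. The jump.* Let $\xi>0$ be small. Apply Proposition 2(ii) at $b^\xi$ with $x_0=\frac14$, and at $b^{-\xi}$ with $x_0=\frac34$. By (7) and (10), there is $c_2>0$ with
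$$
\begin{aligned}
Q(b^\xi,t)&\ge J(b^\xi)+c_2\xi^{1/\alpha_N}(t-\tfrac14)&&(t\ge\tfrac14),\\
Q(b^{-\xi},t)&\ge J(b^{-\xi})+c_2\xi^{1/\alpha_N}(\tfrac34-t)&&(t\le\tfrac34).
\end{aligned}\tag{11}
$$
An optimal feedback therefore has $u(b^\xi)\le\frac14$ and $u(b^{-\xi})\ge\frac34$ for all small $\xi>0$. This proves (i).

Let $C_0$ bound $J$ near $b^0$, and take $\xi=(12C_0\varepsilon/c_2)^{\alpha_N}$. By (11) and Proposition 1, an $\varepsilon$-optimal feedback has $u(b^\xi)\le\frac13$ and $u(b^{-\xi})\ge\frac23$. These two states are at distance $O(\varepsilon^{\alpha_N})$, which proves (ii).

*Step 5. Orders $l\ge4$.* Keep $d$ and $w$. For a small rational $\eta\ne0$, replace $f$ and $Y$ by
$$
f+\eta(z^{l-2}-1),\qquad Y+\frac{2\eta\lambda^2z^{l-1}}{1-\lambda^2z^2},
$$
and define $n$ by (4). This gives a plant of order $l$. The terms in $z^l$ cancel in $dY+n$, so $b^\xi$ is again a state and (5) is feasible.

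We still have $f_1=y_1=0$. Formula (6) holds for $k\ge l-1$, with the $A_i$ changed by $O(\eta)$. The finitely many earlier non-zero entries keep their signs.

Each $x_k^*$ with $k\ge2$ changes by at most $4|\eta|$, and $y_1^*$ changes by $O(\eta)$, so (3) persists. Finally, $F_0$ is unchanged once $K>l$, because $y_0^*=y_{l-2}^*=1$. Thus (7) and (10) remain valid, and Step 4 applies. $\square$

### 4.3. Example

Taking $N=3$ and clearing denominators gives
$$
d=2(2+z)(9-z^2),\qquad n=27-13z^2+2z^3,
$$
$$
b^\xi=315+144z-17z^2+\xi(144+72z+20z^2).
$$
At $\xi=0$, all the pairs (5) with $t\in[0,1]$ are optimal, with cost $79/8$. They are certified by
$$
y^*=(1,-\tfrac79,1,1,\dots),\qquad x^*=(1,-1,\tfrac13,\tfrac13,\dots).
$$
For small $\xi>0$ every optimal first input is at most $\frac14$. For small $\xi<0$ every optimal first input is at least $\frac34$.

The dual solution at the discontinuity is thus eventually constant. In the language of [7], the optimal trajectories reach a repelling dual-periodic state after two steps. Their tails contain the modes $(\pm\frac13)^k$ but not the dominant mode $(-\frac12)^k$.

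## 5. Rectified recurrences

The universal plant has two ingredients. One forces the optimal input to obey a nonlinear recurrence. The other is a fixed recurrence that tests membership of a given set.

### 5.1. Optimality of a rectified recurrence

**Proposition 6.** *Suppose $d$ has no zeros in $|z|\le1$ and $n/d=1-g$, where $g_0=0$ and $\|g\|_1<1$. Let $\beta=b/d$ satisfy $\beta_0=1$, and let $t\in[0,1]$. Define*
$$
x_0=t,\qquad x_k=\Big(\beta_k+\sum_{i=1}^kg_ix_{k-i}\Big)^+\quad(k\ge1),\qquad y=\beta-x+gx .\tag{12}
$$
*Assume that*
$$
\sum_{i:\,x_{k+i}=0}g_i>\sum_{i:\,x_{k+i}>0}|g_i|\qquad(k\ge1).\tag{13}
$$
*Then $(y,x)$ is the unique feasible pair of least cost with first input $t$, and*
$$
Q(b,t)=2-\beta(1)-g(1)t+(2-g(1))\sum_{k\ge1}x_k.\tag{14}
$$

**Proof.** Summing (12) bounds the partial sums of $x$ by $\|\beta\|_1/(1-\|g\|_1)$. Hence the pair is feasible. For $k\ge1$ we have $x_k\ge0$, $y_k\le0$ and $x_ky_k=0$.

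Consider the sequences $(y_k^*)_{k\ge1}$ in $[-1,1]$ that equal $-1$ wherever $x_k=0$. For each of them, (13) gives
$$\theta_k:=-\sum_{i\ge1}g_iy^*_{k+i}\in(0,1).$$
Replacing $y_k^*$ by $1-\theta_k$ wherever $x_k>0$ therefore maps this closed set into itself. The map is a contraction in $l_\infty$. Let $y^*$ be its fixed point, with $y_0^*$ arbitrary.

Now $x_k^*=y_k^*+\theta_k$ for $k\ge1$. Where $x_k>0$ we have $x_k^*=1$ and $|y_k^*|<1$. Where $x_k=0$ we have $y_k^*=-1$ and $|x_k^*|<1$. Proposition 2(i) gives optimality. It also specifies, at each time $k\ge1$, one variable that vanishes in every minimiser. The constraint determines the other variable recursively, which proves uniqueness.

The cost is $1+\sum_{k\ge1}(x_k-y_k)$. Substituting $y_0=1-t$ and $y(1)=\beta(1)-(1-g(1))x(1)$ gives (14). $\square$

### 5.2. A recurrence that tests membership

**Definition 1.** A set $\Gamma\subset[0,1]^m\times(0,1)$ is *admissible* if it is compact and, for every $\xi\in[0,1]^m$, the fibre $\Gamma_\xi=\{t:(\xi,t)\in\Gamma\}$ is a non-empty interval, possibly a point.

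Fix $m\ge1$ and put $q=2m$. Write $t_k=t$ for even $k$ and $t_k=1-t$ for odd $k$. We consider recurrences for $v=(v_0,\dots,v_9)$ of the form
$$
v(k)=\Big(B(k)+t\,\iota(k)+\sum_{j=1}^qW_jv(k-j)\Big)^+\qquad(k\ge0),\tag{15}
$$
where $v(k)=0$ for $k<0$, $\iota(0)=(1,0,\dots,0)$, and $\iota(k)=0$ for $k>0$.

The set $\Gamma$ will be stored in a single number $s$. The device of reading information from a point of a Cantor set by a piecewise linear recurrence is taken from Siegelmann and Sontag [12].

**Proposition 7.** *There are rational matrices $W_1,\dots,W_q$, with $W_q\ne0$, and vectors $B(k)$, affine in $(\xi,s)\in\mathbb R^{m+1}$ and satisfying $B(k+q)=B(k)$ for $k\ge q$, with the following property. For each admissible $\Gamma$ there is $s\in[0,1]$ such that, for all $(\xi,t)\in[0,1]^{m+1}$:*

(a) *every $v_i(k)$ lies in $[0,1]$;*

(b) *$v_0(k)=2^{-k}t_k$, and $v_1,\dots,v_8$ do not depend on $t$;*

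(c) *$v_9(k)=0$ for all $k$ if and only if $(\xi,t)\in\Gamma$.*

**Proof.** *Step 1. A fixed list of tests.* Let $T(r)=2r-4(r-\frac12)^+$ be the tent map on $[0,1]$. Given $a_0,c_0,\dots,c_{q-1}\in[0,1]$, put
$$a_{k+1}=T(a_k),\qquad c_{k+q}=T(c_k).$$
For $k\ge q-1$, let $Z_k\in[0,1]^{q+1}$ consist of $a_k$ followed by the numbers $c_j$, $k-q<j\le k$, ordered by $j\bmod q$.

Choose the initial values so that $Z_k$ visits every non-empty open set for infinitely many even $k$ and for infinitely many odd $k$. Such a choice exists for the following reason. The iterate $T^r$ maps each dyadic interval of length $2^{-r}$ onto $[0,1]$. Hence the initial vectors that produce a visit to a given open set, after a given time and with a given parity, form an open dense set. Baire's theorem, applied with a countable base of open sets, gives the choice. It is independent of $\Gamma$.

Let $\pi_k(\xi)$ be the $q$-periodic sequence whose first period is
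$$\tfrac12(\xi_1,\dots,\xi_m,1-\xi_1,\dots,1-\xi_m).$$
Define
$$
\Delta_k(\xi)=\sum_{j=\max(0,k-q+1)}^k(\pi_j(\xi)-c_j)^+,
$$
$$
R_k=\{(\xi,t)\in[0,1]^{m+1}:\ t_k\le a_k+2^k\Delta_k(\xi)\}.
$$

*Step 2. The tests determine $\Gamma$.* Put $I=\{k:\Gamma\subset R_k\}$. We claim that
$$
\Gamma=\bigcap_{k\in I}R_k.\tag{16}
$$
Let $(\xi,t)\in[0,1]^{m+1}\setminus\Gamma$. Since $\Gamma_\xi$ is an interval, $t$ lies above it or below it. Suppose it lies above. By compactness there is $\delta\in(0,\frac12)$ such that $t'<t-\delta$ whenever $(\xi',t')\in\Gamma$ and $\|\xi'-\xi\|_\infty<4\delta$.

By Step 1, there is an even $k\ge q$ with $2^k\delta\ge1$ and
$$
t-\delta<a_k<t,\qquad \pi_j(\xi)<c_j<\pi_j(\xi)+\delta\quad(k-q<j\le k).
$$
Then $\Delta_k(\xi)=0$, so $(\xi,t)\notin R_k$.

Now take any $(\xi',t')\in\Gamma$. If $\|\xi'-\xi\|_\infty<4\delta$, then $t'<a_k$. Otherwise $\pi_j(\xi')\ge\pi_j(\xi)+2\delta$ for some $j$ with $k-q<j\le k$, and so $2^k\Delta_k(\xi')\ge1$. In both cases $(\xi',t')\in R_k$. Thus $k\in I$.

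If $t$ lies below $\Gamma_\xi$, use an odd $k$ and replace $t,t'$ by $1-t,1-t'$. This proves (16).

*Step 3. Storing $I$.* The map $\frac32T$ sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. By nested compact intervals there is $s=s_0$ whose orbit $s_{k+1}=\frac32T(s_k)$ lies in $[0,\frac13]$ for $k\in I$ and in $[\frac23,1]$ for $k\notin I$.

*Step 4. The recurrence.* For $k\ge0$ set
$$
\begin{aligned}
v_0(k)&=2^{-k}t_k,& v_1(k)&=2^{-k},& v_2(k)&=2^{-k}a_k,\\
v_3(k)&=2^{-k}(a_k-\tfrac12)^+,& v_4(k)&=c_k,& v_5(k)&=(c_k-\tfrac12)^+,\\
v_6(k)&=(\pi_k(\xi)-c_k)^+,& v_7(k)&=s_k,& v_8(k)&=(s_k-\tfrac12)^+,
\end{aligned}
$$
$$
v_9(k)=\Big(v_0(k-1)-v_2(k-1)-6v_8(k-1)-\sum_{j=1}^qv_6(k-j)\Big)^+ .
$$
For $k\ge1$ we have
$$
\begin{aligned}
2^{-k}&=\tfrac12v_1(k-1),& 2^{-k}t_k&=\tfrac12\big(v_1(k-1)-v_0(k-1)\big),\\
2^{-k}a_k&=v_2(k-1)-2v_3(k-1),& s_k&=3v_7(k-1)-6v_8(k-1).
\end{aligned}
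$$
For $k\ge q$ we have $c_k=2v_4(k-q)-4v_5(k-q)$. Substituting these identities puts the system in the form (15). The vectors $B(k)$ supply the initial values, all at times $k<q$, together with the constants $-\frac12$ and the periodic term $\pi_k(\xi)$.

Properties (a) and (b) follow from the formulas. For (c), observe that
$$
v_9(k+1)=\Big(2^{-k}(t_k-a_k)-\Delta_k(\xi)-6(s_k-\tfrac12)^+\Big)^+ .
$$
If $k\notin I$, the last subtracted term is at least $1$, so $v_9(k+1)=0$. If $k\in I$, that term is zero, so $v_9(k+1)=0$ exactly when $(\xi,t)\in R_k$. Since $v_9(0)=0$, (c) follows from (16). $\square$

## 6. A universal plant

By Proposition 1, the graph of $U$ over any affine image of $[0,1]^m$ is compact and has non-empty interval fibres. For inputs in $(0,1)$ the converse holds, and one plant suffices.

**Theorem 8.** *For each $m\ge1$ there are a plant with integer coefficients, of order $l\le9000m$, and an affine map $b:\mathbb R^{m}\times\mathbb R\to\mathbb R^l$, with the following property. For every admissible $\Gamma$ there is $s\in[0,1]$ such that*
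$$
U(b(\xi,s))=\Gamma_\xi\qquad\text{for all }\xi\in[0,1]^m .
$$
*Each $t\in\Gamma_\xi$ is the first input of exactly one optimal solution of $\mathcal P(b(\xi,s))$.*

**Proof.** We embed two copies of (15) in (12), each copy reading the past of the other. We then tune one coefficient so that the cost depends on $t$ only through $v_9$.

*Step 1. Time slots.* Put $L=2000$. For $i\in\{0,\dots,9\}$ and $\nu\in\{0,1\}$, put
$$
p(i,0)=i,\qquad p(i,1)=100+10i,\qquad \tau(k,i,\nu)=8+kL+5p(i,\nu).
$$
Call the times $\tau(k,i,\nu)$, $k\ge0$, *slots*. Every slot is congruent to $3$ modulo $5$, and $\lfloor\tau(k,i,\nu)/L\rfloor=k$.

The numbers $p(i',1)-p(i,0)$ are distinct and lie in $[91,190]$. Differences of $p$ within one copy lie in $[-90,90]$. All these differences have modulus less than half of $L/5=400$. It follows that the lags
$$
\ell(j,i',i,\nu)=jL+5\big(p(i',1-\nu)-p(i,\nu)\big),\qquad1\le j\le q,
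$$
are distinct. It also follows that two slots differ by $\ell(j,i',i,\nu)$ exactly when they are $\tau(k-j,i,\nu)$ and $\tau(k,i',1-\nu)$ for some $k\ge j$.

*Step 2. The plant.* For a small rational $\rho>0$ define
$$
d=1-\rho^qz^{qL},\qquad n=d(1-g),\qquad g=\tfrac1{10}(z+z^2+z^3)+\gamma z^4+\tilde g,
$$
$$
\tilde g=\rho(z^8+z^{508})-\frac{\rho z^4}{d}+\sum_{j,i',i,\nu}\rho^j(W_j)_{i'i}\,z^{\ell(j,i',i,\nu)} .
$$
The rational number $\gamma$ is fixed by the requirement
$$
g(1)=\frac{2\omega}{1+\omega},\qquad\text{where }\ \omega=\frac{21}{100}+\frac{4\rho}{2+\rho}.\tag{17}
$$
As $\rho\to0$, we have $\|\tilde g\|_1\to0$ and $\gamma\to57/1210$. Fix $\rho<1$ so small that $\|\tilde g\|_1<\frac1{10}$ and $0<\gamma<\frac1{10}$. Then $\|g\|_1<\frac12$, and neither $d$ nor $n$ vanishes in $|z|\le1$.

The function $n$ is a polynomial congruent to $\rho z^4$ modulo $d$, so $d$ and $n$ are coprime. Since $W_q\ne0$, the order satisfies
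$$2qL<l\le2qL+950\le9000m .$$

*Step 3. The initial state.* Only finitely many $g_i$ are positive, so $H=\sum_ig_i^+\rho^{-\lceil i/L\rceil}$ is finite. Put $\beta_0=1$, $\beta_1=\beta_2=0$, and
$$
\beta_{\tau(k,i,\nu)}=\rho^{k+1}B_i(k).
$$
At every other time $\tau$ put $\beta_\tau=-H\rho^{\lfloor\tau/L\rfloor}$.

Then $\beta_{\tau+qL}=\rho^q\beta_\tau$ for $\tau\ge qL$. Hence $b(\xi,s):=d\beta$ is a polynomial of degree less than $2qL$, and is therefore a state. It is affine in $(\xi,s)$.

*Step 4. Solving (12).* Fix $\Gamma$, take $s$ from Proposition 7, and let $(\xi,t)\in[0,1]^{m+1}$. We claim that
$$
x_1=\frac t{10},\qquad x_2=\frac{11t}{100},\qquad x_{\tau(k,i,\nu)}=\rho^{k+1}v_i(k),\tag{18}
$$
and that $x_\tau=0$ at all other positive times. The values $x_1$ and $x_2$ are immediate. Let $\tau\ge3$, and assume the claim for earlier times.

Suppose $\tau$ is not a slot. By Proposition 7(a), $0\le x_\sigma\le\rho^{\lfloor\sigma/L\rfloor}$ for $\sigma<\tau$. Therefore
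$$\sum_{i=1}^{\tau}g_ix_{\tau-i}\le H\rho^{\lfloor\tau/L\rfloor}=-\beta_\tau,$$
and $x_\tau=0$.

Suppose $\tau=\tau(k,i',\nu')$ is a slot. There are three possible sources of contributions to (12).

* Times $1$ and $2$ act through lags greater than $5$ and congruent to $2$ and $1$ modulo $5$. The sequence $g$ vanishes at these lags.
* Time $0$ acts through a lag at least $8$ and congruent to $3$ modulo $5$. It contributes $\rho t$ at $8=\tau(0,0,0)$ and at $508=\tau(0,0,1)$, and nothing at other slots.
* Earlier slots act through multiples of $5$. By Step 1 they contribute $\rho^{k+1}\sum_j(W_jv(k-j))_{i'}$.

Thus (12) at this slot is component $i'$ of (15), multiplied by $\rho^{k+1}$. This proves the claim.

*Step 5. The cost.* For $k\ge1$, at most one of $x_{k+1},\dots,x_{k+4}$ is positive. The left side of (13) therefore exceeds the right side by at least
$$\tfrac3{10}+\gamma-\tfrac2{10}-\|\tilde g\|_1>0 .$$
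So Proposition 6 applies.

By (18), Proposition 7(b) and the identity $2\sum_k\rho^{k+1}(-\frac12)^k=4\rho/(2+\rho)$,
$$
\sum_{k\ge1}x_k=C_1(\xi,s)+\omega t+2\sum_{k\ge0}\rho^{k+1}v_9(k),
$$
with $C_1$ independent of $t$. Condition (17) says that $(2-g(1))\omega=g(1)$. The linear terms in (14) therefore cancel, leaving
$$
Q(b(\xi,s),t)=C_2(\xi,s)+2(2-g(1))\sum_{k\ge0}\rho^{k+1}v_9(k)\qquad(0\le t\le1).
$$
By Proposition 7(c), the minimisers over $[0,1]$ are exactly the points of $\Gamma_\xi$. Since $\Gamma_\xi\subset(0,1)$ and $Q$ is convex, they are also exactly the minimisers over $\mathbb R$. Uniqueness of the continuation is part of Proposition 6. $\square$

**Corollary 9.** *The plant of Theorem 8 has the following properties.*

(i) *For every continuous $\varphi:[0,1]^m\to(0,1)$ there is $s$ such that, for all $\xi\in[0,1]^m$, the problem $\mathcal P(b(\xi,s))$ has a unique optimal solution, and its first input is $\varphi(\xi)$.*

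(ii) *For every non-empty closed nowhere dense $Z\subset[0,1]^m$ there is $s$ such that every optimal feedback is discontinuous at $b(\xi,s)$ for every $\xi\in Z$.*

**Proof.** For (i), let $\Gamma$ be the graph of $\varphi$. For (ii), take $\Gamma_\xi=[\frac14,\frac34]$ on $Z$, and
$$\Gamma_\xi=\Big\{\tfrac12+\tfrac14\sin\frac1{\operatorname{dist}(\xi,Z)}\Big\}$$
off $Z$. This set is admissible. Every neighbourhood of a point of $Z$ contains points at all sufficiently small positive distances from $Z$. An optimal feedback is therefore forced to take both values $\frac14$ and $\frac34$ in that neighbourhood. $\square$

On a segment where the optimal solution is unique, the feedback can thus be nowhere differentiable, or can violate any prescribed modulus of continuity. In (ii), the set $Z$ can have measure arbitrarily close to one.

The linear growth of the order in $m$ is necessary. A strictly convex $\varphi$ is constant on no segment, so an affine slice realising it must be injective, which forces $l\ge m$.

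## 7. Conclusions

The explicit maps sought in [7] can be taken continuous and piecewise linear in orders one and two. From order three onwards continuity can fail, even at a state whose dual solution is eventually constant. In each of those orders, the worst-case exponent of $1/\varepsilon$ in the Lipschitz constant of an $\varepsilon$-optimal feedback is exactly one. In high enough order, the optimal feedback of one integer plant contains every continuous function $[0,1]^m\to(0,1)$ as a slice.

Both counterexamples use exact relations among the plant coefficients. We have not determined whether a generic plant has a continuous optimal feedback, nor the least order for which Theorem 8 holds.

## Appendix A. Proof of Proposition 3

Write $b^{(1)}=Ab+tv$, where $v=(n_0d/d_0-n)/z$ is non-zero by coprimeness. For each real $c$ we first define $t_c(b)\in[-\infty,\infty]$ so that the function
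$$t\mapsto ct+J(Ab+tv)$$
is non-increasing to the left of $t_c$ and non-decreasing to its right.

If $c\ge J(v)$, take $t_c=-\infty$. If $c\le-J(v)$, take $t_c=+\infty$. In the remaining case the function is convex and coercive. For $l=2$, complete $v$ to a basis $v,v'$ and write $Ab=\sigma v+\zeta v'$. Let $r_1$ minimise $cr+J(rv+v')$, and let $r_2$ minimise $cr+J(rv-v')$. By homogeneity we may take
$$t_c(b)=-\sigma+r_1\zeta^++r_2(-\zeta)^+ .$$
For $l=1$ write $Ab=\sigma v$ and take $t_c=-\sigma$.

Each finite $t_c$ is continuous and piecewise linear in $b$. Also $t_{c'}\le t_c$ whenever $c<c'$. For finite values this follows by adding the two minimality inequalities, and otherwise from the definition.

Put $\mu=|n_0/d_0|$. Put $p=b_0/n_0$, or $p=0$ if $n_0=0$. Up to a term independent of $t$, the stage cost is $|t|+\mu|t-p|$. Its slopes on the three successive intervals determined by $0$ and $p$ are
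$$c_1=-1-\mu,\qquad c_2=\pm(1-\mu),\qquad c_3=1+\mu,$$
with the plus sign when $p\ge0$. Following the median formula of Li and Osher [8], set
$$
u(b)=\operatorname{median}\{0,\ p,\ t_{c_1},\ t_{c_2},\ t_{c_3}\}.
$$
This is finite because $t_{c_1}>-\infty$ and $t_{c_3}<\infty$.

Let $t$ differ from these five numbers and lie in the $i$th interval. If $t<u(b)$, at most two of the five numbers are below $t$, and $i-1$ of those are breakpoints. Since $t_{c_3}\le t_{c_2}\le t_{c_1}$, it follows that $t<t_{c_i}$. So $Q(b,\cdot)$ is non-increasing near $t$. Symmetrically, it is non-decreasing near $t$ if $t>u(b)$. Hence $u(b)\in U(b)$.

For each fixed choice of $c_2$, the median is continuous and piecewise linear in $b$. The choice changes only at $p=0$, where the median equals $\operatorname{median}\{0,t_{c_1},t_{c_3}\}$ for either choice. Thus $u$ is continuous and piecewise linear. $\square$

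## Appendix B. Proof of Proposition 4

Let $\Sigma$ be the unit sphere of $\mathbb R^l$, let $R=\max_\Sigma J$, and choose any $u_0(b)\in U(b)$ on $\Sigma$. Then $|u_0|\le R$. For $\Lambda>0$, take the classical Lipschitz envelope
$$
u(b)=\inf_{b'\in\Sigma}\big(u_0(b')+\Lambda\|b-b'\|_1\big)\qquad(b\in\Sigma).
$$
It is $\Lambda$-Lipschitz and bounded by $R$. Its positively homogeneous extension to $\mathbb R^l$ has Lipschitz constant at most $2\Lambda+R$.

Only points with $\|b-b'\|_1\le2R/\Lambda$ affect the infimum. Since $Q$ and $J$ are Lipschitz, each such point satisfies
$$Q(b,u_0(b'))\le J(b)+C_1/\Lambda,$$
where $C_1$ depends only on the plant. The number $u(b)$ lies between the infimum of these values $u_0(b')$ and $u_0(b)$. Convexity, continuity and homogeneity give
$$
Q(b,u(b))\le J(b)+(C_1/\Lambda)\|b\|_1\qquad(b\in\mathbb R^l).
$$
Let $S_T$ be the cost of the first $T$ steps under $u$. Summing along the trajectory yields
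$$
S_T\le J(b)+\frac{C_1}{\Lambda}\sum_{k<T}\|b^{(k)}\|_1 .
$$
In (1), the coefficients of degree at least $k$ involve only the indices $i\ge k-l$, and involve $b$ only if $k<l$. Together with (2), this gives
$$
\sum_{k<T}\|b^{(k)}\|_1\le l\kappa\,(J(b)+S_T).
$$
Take $\Lambda=3C_1l\kappa/\varepsilon$. Then, for every $T$,
$$
S_T\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,J(b)\le(1+\varepsilon)J(b).\qquad\square
$$

## References

[1] M. Baes, M. Diehl, I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming, IEEE Trans. Automat. Control 53 (2008) 1963–1967.

[2] A. Bemporad, F. Borrelli, M. Morari, Model predictive control based on linear programming—the explicit solution, IEEE Trans. Automat. Control 47 (2002) 1974–1985.

[3] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, J. Econom. Theory 40 (1986) 26–39.

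[4] F. Cordiano, K. He, B. De Schutter, On the value function of infinite-horizon optimal control of piecewise affine systems, arXiv:2608.19530, 2026.

[5] A.B. Hempel, P.J. Goulart, J. Lygeros, Every continuous piecewise affine function can be obtained by solving a parametric linear program, in: Proc. European Control Conference, 2013, pp. 2657–2662.

[6] R.D. Hill, Bifurcation and periodic points in the $l_1$-norm minimization problem, ANZIAM J. 47 (2007) C803–C821.

[7] R.D. Hill, Dual periodicity in $l_1$-norm minimisation problems, Systems Control Lett. 57 (2008) 489–496.

[8] Y. Li, S. Osher, A new median formula with applications to PDE based denoising, Commun. Math. Sci. 7 (2009) 741–753.

[9] J. Löfberg, The global asymptotic stability problem for linear MPC is undecidable, arXiv:2609.09930, 2026.

[10] E.S. Meadows, M.A. Henson, J.W. Eaton, J.B. Rawlings, Receding horizon control and discontinuous state feedback stabilization, Internat. J. Control 62 (1995) 1217–1229.

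[11] S.V. Raković, The Minkowski–Bellman equation, arXiv:2008.13010, 2020.

[12] H.T. Siegelmann, E.D. Sontag, Analog computation via neural networks, Theoret. Comput. Sci. 131 (1994) 331–360.
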